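# Optimal Touchstone Rates for Mixtures of a Log-Concave Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

In the touchstone framework of Shawe-Taylor and Dolia, a density is learned from $n$ data points and $m$ random test functions, and is judged on a fresh test function. We let the test functions take values in $[-1,1]$ and follow an arbitrary unknown distribution. Both the target and the estimate are location mixtures of a given kernel. For every log-concave kernel on $\mathbb R^d$, we prove that the minimax absolute error is $\min\{1,\,n^{-1/2}+\sqrt{d/m}\}$, up to universal constants. In the worst case, therefore, data cannot replace test functions. For Gaussian kernels, with $m\ge d$ and $n$ sufficiently large, narrowing the estimate's bandwidth by a factor $\tau\le1$ multiplies the second term by $\tau^2$, up to a factor $O(\ln^2(e/\tau))$.

## 1 Introduction

A fitted density is often used only to compute expectations. Shawe-Taylor and Dolia [13] proposed scoring it by its average error on test functions, called touchstones, and training it on a random sample of them. For kernel expansions with norm at most $B$, they bound the error by the training error plus a term of order

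$$\sqrt{\frac{\ln (em)}{n}}+\frac{1+\Lambda}{\sqrt m},\qquad \Lambda=B\,C_\kappa\sup_f\|f\|_{L_1},\tag{1}$$

where $C_\kappa^2$ is the height of the kernel.

It is not clear that the second term should be there at all. The data already estimate the expectation of each bounded function to within $n^{-1/2}$, whether or not that function was sampled. A better algorithm might turn enough data into an accurate mixture using no touchstones.

We show that no algorithm can do this uniformly, and we determine the best possible rate. Throughout, touchstones take values in $[-1,1]$, their distribution is unknown, and the learner returns a mixture with nonnegative weights. Our main result (Theorem 13) is that for mixtures of any log-concave kernel on $\mathbb R^d$, the minimax absolute error has order

$$\min\Big\{1,\ \frac1{\sqrt n}+\sqrt{\frac dm}\Big\}.$$

The constants depend on neither the kernel nor the dimension. Small error $\epsilon$ thus needs $\Theta(1/\epsilon^2)$ data points and $\Theta(d/\epsilon^2)$ touchstones, and a surplus of either does not reduce the order of the other. The upper bound needs no assumption on the mixing distribution. It holds even when $\Lambda$ is infinite and the Rademacher complexity used in [13] does not tend to zero.

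We then examine the Gaussian estimators of [13], which reweight kernels centred at the data. With the target's own bandwidth, every such estimator can have error at least of order $n^{-2/(d+4)}$, however many touchstones it uses. With the bandwidth multiplied by $\tau\le1/\sqrt2$, reweighting achieves $O(\tau^2\sqrt{d/m})$ for large $n$. For $m\ge d$ this is optimal among all mixtures of that bandwidth, up to $O(\ln^2(e/\tau))$. Finally, for nonnegative densities the factor $\Lambda$ in (1) can be reduced to order $\sqrt{\ln\Lambda}$ for large $\Lambda$, and no further.

We close this section with earlier work. The algorithm of [13] extends the support vector method of Vapnik and Mukherjee [15]. Hall and Presnell [5] also reweight kernel estimates to satisfy constraints, and Dudík, Phillips and Schapire [3] analyse maximum entropy for a fixed set of features. These papers do not address generalisation to unseen test functions.

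That question does arise in selectivity estimation. Hu et al. [6] prove learnability for range queries of finite VC dimension. Shen, Panigrahi and Roy [14] show that the optimal squared-loss regret for linear queries to a fixed histogram is logarithmic in the number of bins. Their learner sees only queries and answers, so their lower bounds do not apply to one that also has a large sample from the target. Our upper bounds use a relative entropy argument like theirs, namely the exponentiated gradient analysis of Kivinen and Warmuth [10]. We add a data-dependent starting point and comparator, which remove all dependence on the size of the domain.

Rates for estimating Gaussian mixtures in stronger losses are studied in [7, 9]. In total variation, uniform consistency requires tail conditions on the mixing distribution [7]. Density estimates with accurate linear functionals are studied by Bickel and Ritov [1], and by Zhang and Volgushev [16] for a fixed finite mixture. Our lower bounds concern guarantees that are uniform over the target, and the hard targets depend on $n$ and $m$. We know of no earlier lower bound on the number of touchstones for kernel mixtures that holds for arbitrarily large $n$.

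## 2 Learning model

We write $qf=\mathbb E_q[f]$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. The sample sizes $n,m\ge1$ are called $m_x,m_f$ in [13].

**Definition 1** *A* touchstone class *is a measurably parametrised family of functions $f:\mathbb R^d\to[-1,1]$ with a distribution $P_{\mathcal F}$. For $s\in\{1,2\}$, the error of $q$ on the target $p$ is*

$$\mathrm{err}_s(q)=\mathbb E_{f\sim P_{\mathcal F}}|qf-pf|^s .$$

A *kernel* is a probability density $\kappa$ on $\mathbb R^d$. Its characteristic function is $\hat\kappa$, and its location mixtures form the class

$$\mathcal P_\kappa=\{G*\kappa: G\text{ is a probability measure on }\mathbb R^d\}.$$

**Definition 2** *A* learner *receives independent samples $X_1,\dots,X_n\sim p$ and $f_1,\dots,f_m\sim P_{\mathcal F}$. It sees each sampled function in full, may randomise, and has unlimited computation. For kernels $\kappa,\kappa'$, put*

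$$R_s(\kappa,\kappa')=\inf_{\hat p}\ \sup_{p\in\mathcal P_\kappa,\ P_{\mathcal F}}\mathbb E\,\mathrm{err}_s(\hat p),$$

*where the infimum is over learners with output $\hat p\in\mathcal P_{\kappa'}$. Write $R_s(\kappa)=R_s(\kappa,\kappa)$.*

Taking $\kappa'=\kappa$ matches [13, Definition 6], where the estimate belongs to the target class. Note that $R_1\le\sqrt{R_2}\le2$. Two examples show where the difficulty lies.

**Example 3** *If the output is unrestricted, the empirical distribution has expected absolute error at most $n^{-1/2}$. If the output must lie in $\mathcal P_\kappa$ but $P_{\mathcal F}$ is known, a nearly closest mixture to the empirical distribution has expected error at most $3n^{-1/2}$. Touchstone samples are needed only when the output is restricted and $P_{\mathcal F}$ is unknown.*

**Example 4** *Take infinitely many disjoint translates of a ball with $\kappa$-mass at least $3/4$. Let $f$ equal an independent random sign on each ball, and zero elsewhere. Almost surely, for all signs $\sigma_1,\dots,\sigma_m$, some ball has $f_j=\sigma_j$ for every $j$. The corresponding translate $q$ of $\kappa$ satisfies $\sigma_j\,qf_j\ge1/2$ for every $j$. Hence the Rademacher complexity of $\mathcal P_\kappa$ stays bounded away from zero, and [13, Theorem 11] does not apply.*

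## 3 Analysis Framework

This section gives an upper bound and a method for lower bounds. Neither uses log-concavity. We begin by quoting the basic property of relative entropy projections.

**Theorem 5 (Csiszár [2])** *Let $\mathcal C$ be a convex set of probability measures, closed in total variation. Let $\pi$ be a probability measure with $\mathrm{KL}(u\|\pi)<\infty$ for some $u\in\mathcal C$. Then $\mathrm{KL}(\cdot\|\pi)$ has a unique minimiser $q\in\mathcal C$, called the projection of $\pi$, and $\mathrm{KL}(u\|q)\le\mathrm{KL}(u\|\pi)$ for all $u\in\mathcal C$.*

The next lemma is the standard exponentiated gradient bound [10], with projections and averaging.

**Lemma 6** *Let $\mathcal C,\pi$ be as in Theorem 5. Let $(f,y),(f_1,y_1),\dots,(f_m,y_m)$ be i.i.d. pairs, each consisting of a $[-1,1]$-valued function and a number in $[-1,1]$. Let $q_0$ be the projection of $\pi$, and let $q_j$ be the projection of the probability measure proportional to*

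$$\exp\big(-(q_{j-1}f_j-y_j)f_j\big)\,q_{j-1}.$$

*Then the average $\bar q$ of $q_0,\dots,q_m$ satisfies, for every $u\in\mathcal C$,*

$$\mathbb E(\bar qf-uf)^2\le\frac{2\,\mathrm{KL}(u\|\pi)}{m+1}+\mathbb E(uf-y)^2 .$$

**Proof:** We may assume $\mathrm{KL}(u\|\pi)<\infty$. Run one extra step on an independent pair. Put $\delta_j=q_{j-1}f_j-uf_j$, $\xi_j=uf_j-y_j$ and $e_j=\delta_j+\xi_j$. By Theorem 5 and Hoeffding's lemma,

$$\mathrm{KL}(u\|q_j)-\mathrm{KL}(u\|q_{j-1})\le e_j\,uf_j+\ln q_{j-1}\big(\exp(-e_jf_j)\big)\le-e_j\delta_j+\frac{e_j^2}2=\frac{\xi_j^2-\delta_j^2}2 .$$

Summing gives $\sum_{j=1}^{m+1}\delta_j^2\le2\mathrm{KL}(u\|\pi)+\sum_{j=1}^{m+1}\xi_j^2$. Take expectations, use the independence of $q_{j-1}$ and $f_j$, and apply Jensen's inequality. □

Let $h$ denote differential entropy. For independent $g,g'\sim\kappa$, put

$$\Delta(\kappa)=h(g'-g)-h(g).$$

This is the entropic Ruzsa distance from $\kappa$ to itself [12]. For a Gaussian kernel it equals $(d/2)\ln2$.

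**Theorem 7** *For every kernel for which both entropies are finite,*

$$R_2(\kappa)\le\frac2n+\frac{4\Delta(\kappa)}{m+1}.$$

**Proof:** The class $\mathcal P_\kappa$ is convex. It is also closed in total variation. Indeed, if $G_l*\kappa$ converges, then $(G_l)$ is tight, and the limit is $G*\kappa$ for any weak limit point $G$.

Let $\tilde\kappa$ be the density of $g'-g$. Conditionally on the data, run Lemma 6 with

$$\mathcal C=\mathcal P_\kappa,\qquad \pi=\frac1n\sum_i\tilde\kappa(\cdot-X_i),\qquad y=\frac1n\sum_if(X_i).$$

For the analysis write $X_i=z_i+g_i$, where $z_i$ is the unobserved centre, and take $u=\frac1n\sum_i\kappa(\cdot-z_i)$. Joint convexity of relative entropy gives

$$\mathbb E\,\mathrm{KL}(u\|\pi)\le\mathbb E\big[\ln\kappa(g')-\ln\tilde\kappa(g'-g)\big]=\Delta(\kappa).$$

In particular, the first projection exists almost surely. For each fixed $f$,

$$\mathbb E(uf-y)^2+\mathbb E(uf-pf)^2=\frac{\mathbb E\,\mathrm{Var}(f(X_1)\mid z_1)+\mathrm{Var}\,\mathbb E[f(X_1)\mid z_1]}n\le\frac1n .$$

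Combine Lemma 6 with $(\bar qf-pf)^2\le2(\bar qf-uf)^2+2(uf-pf)^2$. □

We turn to lower bounds. The hard target has so many well-separated components that each is unlikely to be sampled twice. Near each component, the touchstones are waves whose phases are weakly correlated with its hidden centre. The following definition states what we need from one component.

**Definition 8** *A* block *consists of frequencies $w_1,\dots,w_k\in\mathbb R^d$ and a random vector $(z,a_1,\dots,a_k)\in\mathbb R^d\times\mathbb C^k$ with $|a_j|\le1$. Put $x=z+g$, where $g\sim\kappa$ is independent of this vector, and*

$$\mu_j=\mathbb E\,\mathrm{Re}\big(a_je^{\mathrm i\langle w_j,x\rangle}\big).$$

*For $0<\gamma\le\lambda$, the block has* level $\lambda$ *and* gap $\gamma$ *on a set $\Gamma\subseteq\mathbb R^d$ if:*

*(a) $|\mathbb E[a_j\mid z,(a_l)_{l\ne j}]|\le\lambda$ almost surely, for every $j$;*

*(b) for every $T\subseteq\{1,\dots,k\}$ with $|T|\le m$, almost surely on $\{x\in\Gamma\}$,*

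$$\frac1k\sum_{j\notin T}\Big(\mu_j-|\hat\kappa'(w_j)|\,\big|\mathbb E[a_j\mid x,a_T]\big|\Big)\ge\gamma .$$

**Theorem 9** *Suppose such a block exists, and let $g'\sim\kappa'$. For every integer $M\ge1$ and every $\rho>0$,*

$$R_1(\kappa,\kappa')\ge\gamma-3\lambda\Big(\frac{n^2}M+M\,\mathbb P(x\notin\Gamma)\Big)-\frac{2\lambda(\mathbb E|x|+\mathbb E|g'|)}\rho .\tag{2}$$

**Proof:** We construct a random instance on which every learner's average error is at least the right side of (2).

Fix any sites $o_1,\dots,o_M$ at mutual distance at least $4\rho$. The cutoffs

$$\chi_b(y)=\min\{1,(2-|y-o_b|/\rho)_+\}$$

are $(1/\rho)$-Lipschitz, and at most one is nonzero at any point. Take independent copies $(z_b,a_{b,1},\dots,a_{b,k},x_b)$ of the block, and set

$$p=\frac1M\sum_b\kappa(\cdot-o_b-z_b),\qquad f_j(y)=\sum_b\chi_b(y)\,\mathrm{Re}\big(a_{b,j}e^{\mathrm i\langle w_j,y-o_b\rangle}\big).$$

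Then $|f_j|\le1$. Let $P_{\mathcal F}$ be uniform on $f_1,\dots,f_k$.

Generate the sampled touchstones from $m$ independent uniform indices, and let $T$ be the set of indices drawn. Generate the data from independent uniform labels $b_1,\dots,b_n$. At the first occurrence of a label $b$, output $o_b+x_b$. At later occurrences, output $o_b+z_b$ plus fresh noise with density $\kappa$.

Let $\mathcal G$ be generated by the indices, the labels, the data, the learner's randomness, and all pairs $(x_b,a_{b,T})$. The estimate $\hat p$ is $\mathcal G$-measurable. With $\bar f=\frac1k\sum_{j\notin T}f_j$, we have

$$\mathrm{err}_1(\hat p)\ge p\bar f-\hat p\bar f .$$

Put $\mu_T=\frac1k\sum_{j\notin T}\mu_j$. By (a), $|\mu_T|\le\lambda$.

*The target.* The mean of $pf_j$ is the average over $b$ of $\mathbb Ef_j(o_b+x_b)$. If $|x_b|\le\rho$, then

$$f_j(o_b+x_b)=\mathrm{Re}\big(a_{b,j}e^{\mathrm i\langle w_j,x_b\rangle}\big).$$

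Whatever the value of $x_b$, condition (a) shows that both sides have conditional mean of modulus at most $\lambda$, given all the centres and noises. So their means differ by at most $2\lambda\,\mathbb P(|x|>\rho)$. Since $T$ is independent of the instance,

$$\mathbb E\,p\bar f\ge\mathbb E\mu_T-2\lambda\,\mathbb E|x|/\rho .\tag{3}$$

*The estimate.* For $j\notin T$, put $B_{b,j}=\mathbb E[a_{b,j}\mid\mathcal G]$. Once the indices and labels are fixed, everything in $\mathcal G$ is a function of $z_b$, $(a_{b,l})_{l\ne j}$, and variables independent of $(z_b,a_{b,1},\dots,a_{b,k})$. Hence $|B_{b,j}|\le\lambda$. We have $\mathbb E[\bar f(y)\mid\mathcal G]=\sum_b\chi_b(y)\Phi_b(y)$, where

$$\Phi_b(y)=\frac1k\sum_{j\notin T}\mathrm{Re}\big(B_{b,j}e^{\mathrm i\langle w_j,y-o_b\rangle}\big).$$

Here $|\Phi_b|\le\lambda$, and for every $t\in\mathbb R^d$,

$$|\mathbb E_{g'}\Phi_b(t+g')|\le\beta_b:=\frac1k\sum_{j\notin T}|\hat\kappa'(w_j)|\,|B_{b,j}|\le\lambda .$$

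Also $\sum_b|\chi_b(t+g')-\chi_b(t)|\le2|g'|/\rho$, because at most two terms are nonzero. Therefore

$$\mathbb E_{g'}\sum_b\chi_b(t+g')\Phi_b(t+g')\le\max_b\beta_b+2\lambda\,\mathbb E|g'|/\rho\qquad\text{for every }t.$$

Since $\hat p$ is a $\mathcal G$-measurable mixture of translates of $\kappa'$,

$$\mathbb E\,\hat p\bar f\le\mathbb E\max_b\beta_b+2\lambda\,\mathbb E|g'|/\rho .\tag{4}$$

Except with probability $n^2/M+M\,\mathbb P(x\notin\Gamma)$, the labels are distinct and every $x_b$ lies in $\Gamma$. On this event $B_{b,j}=\mathbb E[a_{b,j}\mid x_b,a_{b,T}]$, so (b) gives $\mu_T-\max_b\beta_b\ge\gamma$. Off the event, the difference is at least $-2\lambda\ge\gamma-3\lambda$. Subtracting (4) from (3) proves (2). □

We build blocks by tilting Gaussian variables with a bounded function of their sum, a smooth analogue of the classical Riesz product. Identify $\mathbb C$ with $\mathbb R^2$. Let $\Pi_K$ be the nearest-point projection onto the disc of radius $K$ about zero. It is 1-Lipschitz and commutes with rotations.

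Given $\eta\in(0,1/10]$ and an integer $r\ge1$, put

$$K=4\sqrt{\ln(1/\eta)},\qquad\varepsilon=\frac1{4K\sqrt r},\qquad\theta=\frac\varepsilon K=\frac1{64\sqrt r\,\ln(1/\eta)} .\tag{5}$$

Under $\mathbb P_0$, let $\zeta_1,\dots,\zeta_r$ be independent standard Gaussian vectors in $\mathbb R^2$. Define

$$Z=\varepsilon\sum_j\zeta_j,\qquad A_j=\Pi_K(\zeta_j)/K .$$

For a bounded positive function $\Psi$, let $\mathbb P_\Psi$ have density $\Psi(Z)/\mathbb E_0\Psi(Z)$ with respect to $\mathbb P_0$. Write $\zeta_{-j}=(\zeta_l)_{l\ne j}$.

**Lemma 10** *Let $\Psi:\mathbb C\to[1/3,2]$ be 3-Lipschitz. Then $|\mathbb E_\Psi[A_j\mid\zeta_{-j}]|\le18\theta$. Suppose also that $|\nabla\Psi|\le(1+\eta)\Psi$ almost everywhere, and that $\partial_1\Psi\ge(1-\eta)\Psi$ on $\{|Z|<1/4\}$. Then*

$$|\mathbb E_\Psi[A_j\mid\zeta_{-j}]|\le(1+2\eta)\theta,\qquad\mathbb E_\Psi\,\mathrm{Re}\,A_j\ge(1-3\eta)\theta .\tag{6}$$

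**Proof:** Fix $\zeta_{-j}$ and write $Z=Z_0+\varepsilon\zeta$, where $\zeta=\zeta_j$. Any odd function $F$ of at most linear growth has $\mathbb E_0F(\zeta)=0$, so

$$|\mathbb E_\Psi[F(\zeta)\mid\zeta_{-j}]|=\frac{\big|\mathbb E_0\big[F(\zeta)\big(\Psi(Z_0+\varepsilon\zeta)-\Psi(Z_0)\big)\big]\big|}{\mathbb E_0\Psi(Z_0+\varepsilon\zeta)}\le9\varepsilon\,\mathbb E_0\big[|F(\zeta)|\,|\zeta|\big].$$

Taking $F=\Pi_K/K$ and using $\mathbb E_0|\zeta|^2=2$ proves the first claim. For $F(\zeta)=\zeta-\Pi_K\zeta$, the right side is at most

$$9\varepsilon\,\mathbb E_0\big[|\zeta|^2;|\zeta|>K\big]=9\varepsilon(K^2+2)\eta^8\le\eta\varepsilon .\tag{7}$$

Gaussian integration by parts gives

$$\mathbb E_\Psi[\zeta_j\mid\zeta_{-j}]=\varepsilon\,\mathbb E_\Psi[\nabla\ln\Psi(Z)\mid\zeta_{-j}].$$

This has modulus at most $(1+\eta)\varepsilon$. Moreover $\mathbb P_\Psi(|Z|\ge1/4)\le6\,\mathbb P_0(|Z|\ge1/4)=6\eta^8$, so

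$$\mathbb E_\Psi\,\mathrm{Re}\,\zeta_j\ge\varepsilon(1-\eta-12\eta^8)\ge(1-2\eta)\varepsilon .$$

Combine these two estimates with (7) and divide by $K$. □

Three features of this framework will be used below.

- The upper bound depends only on the uncertainty about a centre given one point drawn from it. The spread of the target plays no role.
- Condition (b) must hold almost surely on $\Gamma$. An average bound would not suffice, since the learner can put all its mass on the most favourable block. This is why the tilt is bounded.
- In (2), any number of data points can be offset by increasing $M$.

## 4 Log-Concave Kernels

We now match the two bounds for log-concave kernels. These include the Gaussian, Laplace and Epanechnikov kernels, and the uniform density on any convex body. An affine change of coordinates leaves $R_s(\kappa)$ unchanged. We may therefore assume that $\kappa$ is *isotropic*, meaning that it has mean zero and identity covariance.

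To obtain universal constants we quote the solution of the slicing problem.

**Theorem 11 (Klartag and Lehec [11])** *There is a universal $C_0$ such that every isotropic log-concave density on $\mathbb R^d$ satisfies $\sup\kappa\le C_0^d$.*

This form follows from equations (5) and (6) of [11] and the inequality $\sup\kappa\le e^d\kappa(0)$ of Fradelizi [4]. We need a periodic version.

**Lemma 12** *Every isotropic log-concave density satisfies $\sum_{l\in\mathbb Z^d}\kappa(y+2\pi l)\le C^d$ for all $y$.*

**Proof:** The ball of radius $\sqrt{2d}$ has mass at least $1/2$. The grid cubes of side $2\pi$ that meet it lie in a ball of radius $8\sqrt d$, whose volume is at most $C^d$. Hence one such cube $Q$ has mass at least $c^d$. Log-concavity and Theorem 11 give

$$\kappa(y')\kappa(v)\le\kappa\Big(\frac{y'+v}2\Big)^2\le C_0^d\,\kappa\Big(\frac{y'+v}2\Big).$$

Integrate over $v\in Q$ and sum over $y'\in y+2\pi\mathbb Z^d$. The right side becomes $(2C_0)^d$. Divide by the mass of $Q$. □

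**Theorem 13** *There are universal constants $c,C>0$ such that, for every log-concave kernel $\kappa$ on $\mathbb R^d$ and all $n,m,d\ge1$,*

$$c\min\Big\{1,\frac1{\sqrt n}+\sqrt{\frac dm}\Big\}\le R_1(\kappa)\le\sqrt{R_2(\kappa)}\le C\min\Big\{1,\frac1{\sqrt n}+\sqrt{\frac dm}\Big\}.$$

**Proof:** *Upper bound.* Gaussians maximise entropy for a given covariance, so $h(g'-g)\le(d/2)\ln(4\pi e)$. Theorem 11 gives $h(g)\ge-d\ln C_0$. Thus $\Delta(\kappa)\le Cd$, and Theorem 7 applies.

*Lower bound in $n$.* Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis and put $\delta=1/(8\sqrt n)$. Take the single touchstone $f(y)=\mathrm{sign}(2-y_1)$ and the targets

$$p_\pm=(\tfrac12\pm\delta)\kappa+(\tfrac12\mp\delta)\kappa(\cdot-4\mathbf e_1).$$

Chebyshev's inequality gives $p_+f-p_-f\ge2\delta$. Data processing gives $n\,\mathrm{KL}(p_+\|p_-)\le32n\delta^2=1/2$. By Pinsker's inequality the two sample laws are within $1/2$ in total variation. Le Cam's two-point bound then gives $R_1(\kappa)\ge\delta/2$.

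*Lower bound in $m$.* Let $\eta$ be a small universal constant, chosen below. Put $r=\lceil m/(\eta d)\rceil$ and $k=rd$. Split the indices into $d$ groups of size $r$, and write $\nu=\nu(j)$ for the group containing $j$. Let

$$\Psi(Z)=\exp\big(\max\{-\tfrac14,\min\{\tfrac14,\mathrm{Re}\,Z\}\}\big).$$

This satisfies all the hypotheses of Lemma 10. Draw the groups independently from $\mathbb P_\Psi$. Independently draw $z$ uniformly from $[-L,L]^d$, and set

$$w_j=\mathbf e_\nu,\qquad a_j=A_j\exp\big(-\mathrm iz_\nu-\mathrm i\arg\hat\kappa(\mathbf e_\nu)\big).$$

Isotropy gives $|\hat\kappa(\mathbf e_\nu)|\ge\mathbb E\cos g_\nu\ge1/2$. By (6), condition (a) holds with $\lambda=2\theta$, and

$$\mu_j\ge|\hat\kappa(\mathbf e_\nu)|(1-3\eta)\theta .\tag{8}$$

Fix $T$ with $|T|\le m$, and let $j\notin T$. The function $\Psi$ depends only on $\mathrm{Re}\,Z$ and is nondecreasing in it. Reflecting $\zeta_j$ in the two axes shows that $\mathbb E_\Psi[A_j\mid\zeta_{-j}]$ is real and nonnegative. Consequently

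$$\mathbb E[A_j\mid z,x,a_T]=\mathbb E[A_j\mid A_T]\in[0,(1+2\eta)\theta].$$

Writing $\cos_+=\max\{\cos,0\}$ and averaging over $z$, we obtain

$$|\mathbb E[a_j\mid x,a_T]|\le(1+2\eta)\theta\,s_\nu,\qquad s_\nu=\max_{v\in\mathbb R}\mathbb E[\cos_+(z_\nu-v)\mid x,a_T].\tag{9}$$

We next bound the average of the $s_\nu$ away from one. Under $\mathbb P_0$, the law of $A_T$ is invariant under separate rotations of its entries. The tilt in each group has density between $e^{-1/2}$ and $e^{1/2}$. So for every $z$, the conditional density of $a_T$ with respect to this invariant law lies between $e^{-d/2}$ and $e^{d/2}$. Put

$$\Gamma=\Big\{x:\int_{[-L,L]^d}\kappa(x-z)\,dz\ge\tfrac12\Big\}.$$

For $x\in\Gamma$, Bayes' rule bounds the density of $z$ given $(x,a_T)$ by $2e^d\kappa(x-z)$. By Lemma 12, the conditional law of $z$ modulo $2\pi$ has density at most $H^d$ with respect to the uniform law on the torus, where $H$ is universal.

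Choose a universal $D\ge1$ such that

$$\frac1{2\pi}\int_0^{2\pi}e^{-D(1-\cos_+v)}\,dv\le\frac1{eH}.$$

Let $v_\nu$ attain the maximum in (9). Jensen's inequality gives

$$\exp\Big(-D\sum_\nu(1-s_\nu)\Big)\le\mathbb E\Big[\exp\Big(-D\sum_\nu\big(1-\cos_+(z_\nu-v_\nu)\big)\Big)\,\Big|\,x,a_T\Big]\le e^{-d}.$$

Thus $\frac1d\sum_\nu(1-s_\nu)\ge1/D$.

By (8) and (9), each summand in (b) is at least $\theta\big((1-s_\nu)/2-5\eta\big)$. Since $|T|\le\eta k$, the left side of (b) is at least $\theta(1/(2D)-6\eta)$. Choosing $\eta=1/(24D)$ gives the gap

$$\gamma=\frac\theta{4D}\ge c\min\{1,\sqrt{d/m}\}.$$

Finally, $\Gamma$ contains $[-L+L_0,L-L_0]^d$ for an $L_0$ depending only on $\kappa$. Hence $\mathbb P(x\notin\Gamma)\to0$ as $L\to\infty$. In (2), take first $M$, then $L$, and then $\rho$ sufficiently large. This gives $R_1(\kappa)\ge\gamma/2$. Together the two lower bounds prove the theorem. □

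## 5 Support Vector Density Estimation

Let $\varphi_\tau$ be the density of $N(0,\tau^2I_d)$, and scale the target so that $p\in\mathcal P_{\varphi_1}$. With a Gaussian kernel, the optimisation problems (12) and (13) of [13] return estimates of the form

$$q_\alpha=\sum_{i=1}^n\alpha_i\varphi_\tau(\cdot-X_i),\qquad\alpha_i\ge0,\quad\sum_i\alpha_i=1 .\tag{10}$$

When $\tau=1$, this form cannot attain the rate of Theorem 13 in any dimension.

**Theorem 14** *For all $n,d\ge1$ there are a target $p\in\mathcal P_{\varphi_1}$ and a touchstone class such that, with probability at least $1/2$, every estimate (10) with $\tau=1$ has $\mathrm{err}_1(q_\alpha)\ge c\,n^{-2/(d+4)}$.*

**Proof:** Take sites $o_1,\dots,o_M$ and let $p=\frac1M\sum_b\varphi_1(\cdot-o_b)$. For $\sigma\in\{\pm1\}^M$, put

$$f_\sigma(y)=\tfrac12\sum_b\sigma_b\,e^{-|y-o_b|^2/(2d)}.$$

These functions are bounded by one when the sites are far enough apart. With probability $1/2$ let $\sigma$ be the all-ones vector, and otherwise let it be uniform.

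Write $X_i=o_{b_i}+g_i$ and $\psi(t)=(1+1/d)^{-d/2}e^{-|t|^2/(2d+2)}$. Then

$$2(q_\alpha f_\sigma-pf_\sigma)=\sum_i\alpha_i\sigma_{b_i}\psi(g_i)-\frac{\psi(0)}M\sum_b\sigma_b+o(1).$$

For fixed $M$, the remainder tends to zero in probability as the sites move apart, uniformly in $\alpha$ and $\sigma$.

Put $u=n^{-2/(d+4)}$, and call $i$ *central* if $|g_i|^2\le ud/e$. By Chernoff's bound this has probability at most $u^{d/2}$. Since $nu^{d/2}=u^{-2}$, with probability at least $3/4$ there are at most $4u^{-2}$ central indices. Suppose this holds and the labels $b_i$ are distinct.

If the central indices have total weight at most $1/2$, then

$$\psi(0)-\sum_i\alpha_i\psi(g_i)\ge\tfrac12\psi(0)\big(1-e^{-u/(4e)}\big)\ge cu.$$

The all-ones touchstone then has error at least $cu-o(1)$.

Otherwise Cauchy–Schwarz gives $\sum_{i\text{ central}}\alpha_i^2\ge u^2/16$. Every central index has $\psi(g_i)\ge1/e$. By Khintchine's inequality, the mean error over uniform signs is at least $cu-M^{-1/2}-o(1)$.

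Take $M$ large, and then move the sites sufficiently far apart. □

A fixed narrower bandwidth removes this obstacle.

**Theorem 15** *Let $0<\tau\le1/\sqrt2$. There is a learner with output of the form (10) such that, for every $p\in\mathcal P_{\varphi_1}$ and every touchstone class,*

$$\big(\mathbb E\,\mathrm{err}_2(\hat p)\big)^{1/2}\le2\tau^2\sqrt{\frac dm}+\frac{14\,(1-\tau^4)^{-d/4}}{\sqrt n}.$$

**Proof:** Apply Lemma 6 to the simplex on $\{1,\dots,n\}$, with $\pi$ uniform. Represent a touchstone $f$ by the function $F(i)=(f*\varphi_\tau)(X_i)$, with label $y=\frac1n\sum_if(X_i)$. No projections are needed. Use the averaged weights in (10).

To choose a comparator, write $X_i=z_i+g_i$ and $\omega_i=\varphi_{\sqrt{1-\tau^2}}(g_i)/\varphi_1(g_i)$. Gaussian integration gives

$$\mathbb E\omega_i=1,\qquad\mathbb E[\omega_iF(i)]=pf,\qquad W:=\mathbb E\omega_i^2=(1-\tau^4)^{-d/2},$$

$$\mathbb E[\omega_i\ln\omega_i]=\tfrac d2\big(-\tau^2-\ln(1-\tau^2)\big)\le d\tau^4/2 .$$

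Let $S=\frac1n\sum_i\omega_i$. Set $u_i=\omega_i/(nS)$ if $S\ge1/2$, and $u=\pi$ otherwise. With $J(t)=t\ln t-t+1\ge0$, on $\{S\ge1/2\}$ we have

$$\mathrm{KL}(u\|\pi)=\frac1S\Big(\frac1n\sum_iJ(\omega_i)-J(S)\Big)\le\frac2n\sum_iJ(\omega_i).$$

Hence $\mathbb E\,\mathrm{KL}(u\|\pi)\le d\tau^4$.

For fixed $f$, the variables $\omega_i(F(i)-pf)$ are independent and centred, with variance at most $4W$. Also $\mathbb P(S<1/2)\le4W/n$. Treating the two events separately gives

$$\mathbb E(uF-pf)^2\le32W/n,\qquad\text{and hence}\qquad\mathbb E(uF-y)^2\le66W/n .$$

Lemma 6 now yields $\mathbb E\,\mathrm{err}_2(\hat p)\le4d\tau^4/(m+1)+196W/n$. □

The unweighted kernel estimate has worst-case bias of order $\min\{1,\tau^2\sqrt d\}$. Theorem 15 divides $\tau^2\sqrt d$ by $\sqrt m$. For $m\ge d$ this is nearly the largest possible gain, even if the learner places its kernels freely.

**Theorem 16** *For all $0<\tau\le1$ and $n,m,d\ge1$,*

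$$R_1(\varphi_1,\varphi_\tau)\ge\frac{c\,\tau^2}{\ln^2(e/\tau)}\min\Big\{1,\sqrt{\frac dm}\Big\}.$$

**Proof:** We choose a tilt that becomes almost exponential in $\mathrm{Re}\,Z$ once the hidden centre is integrated out. The sampled touchstones then barely help to predict the others. Put

$$N=\lceil\log_2(96/\tau^2)\rceil,\quad\eta=\frac{\tau^2}{48N},\quad w=N^{-1/2},\quad v=\sqrt{1-\tau^2/2},\quad r=\lceil2m/d\rceil .$$

With $U=\Pi_{1/4}(Z)$, define the real functions

$$\Psi(Z)=\sum_{l=0}^N\frac{(\mathrm{Re}\,U)^l}{l!},\qquad V(Z)=\sum_{\substack{l,l'\ge0\\ l+l'\le N}}e^{(l-l')^2w^2v^2/2}\,\frac{U^l\bar U^{l'}}{2^{l+l'}\,l!\,l'!}.$$

Deleting the exponential factors from $V$ gives $\Psi$. So for a standard normal variable $\xi$,

$$\mathbb E_\xi V(Ze^{\mathrm iwv\xi})=\Psi(Z).\tag{11}$$

Each exponential factor is at most $e^{(l+l')/2}$. Summing by total degree shows that $V$ and $\Psi$ differ from one by at most $e^{\sqrt e/4}-1<2/3$, and have Lipschitz constant at most $\sqrt e\,e^{\sqrt e/4}<3$. The first part of Lemma 10 applies to both.

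The second part applies to $\Psi$. Indeed, on $[-1/4,1/4]$ the polynomial $P(t)=\sum_{l\le N}t^l/l!$ satisfies $P\ge1/2$ and

$$|P'-P|\le4^{-N}\le\eta/2\le\eta P.$$

The middle inequality uses $2^N\ge96/\tau^2$ and $2^N\ge N$.

Take $k=rd$ indices in $d$ independent groups, each with law $\mathbb P_V$. Independently draw $z\sim N(0,(2/\tau^2-1)I_d)$. For $j$ in group $\nu$, set

$$w_j=w\mathbf e_\nu,\qquad a_j=A_je^{-\mathrm iwz_\nu}.$$

Condition (a) holds with $\lambda=18\theta$.

We have $x\sim N(0,(2/\tau^2)I_d)$ and $z=v^2x+v\xi$, where now $\xi$ is a standard Gaussian vector independent of $x$. Put $\zeta'_j=\zeta_je^{-\mathrm iwv\xi_\nu}$ and $A'_j=\Pi_K(\zeta'_j)/K$. By (11) and the rotation invariance of $\mathbb P_0$, the groups of the $\zeta'_j$ have law $\mathbb P_\Psi$. They are independent of one another and of $x$.

Since $a_j=A'_je^{-\mathrm iwv^2x_\nu}$, the estimates (6) give, for $j\notin T$,

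$$|\mathbb E[a_j\mid x,a_T]|\le(1+2\eta)\theta,\qquad\mu_j=e^{-w^2\tau^2/4}\,\mathbb E\,\mathrm{Re}\,A'_j\ge e^{-12\eta}(1-3\eta)\theta .$$

On the other hand, $\hat\varphi_\tau(w_j)=e^{-24\eta}$. As $\eta\le1/336$, each summand in (b) is at least

$$\theta e^{-24\eta}\big((1+12\eta)(1-3\eta)-(1+2\eta)\big)\ge6\eta\theta .$$

At least half the indices lie outside $T$. The block therefore has gap $\gamma=3\eta\theta$ on $\Gamma=\mathbb R^d$. Let $M$ and $\rho$ tend to infinity in (2). The claim follows from (5), since both $N$ and $\ln(1/\eta)$ are at most $C\ln(e/\tau)$. □

For $m\ge d$ and sufficiently large $n$, Theorems 15 and 16 place $R_1(\varphi_1,\varphi_\tau)$ within a factor $O(\ln^2(e/\tau))$ of $\tau^2\sqrt{d/m}$. For $\tau>1/\sqrt2$ the upper bound comes from Theorem 7 instead, because $\mathcal P_{\varphi_1}\subseteq\mathcal P_{\varphi_\tau}$.

In high dimensions, the hard instances fit inside a ball only a constant factor wider than one Gaussian component.

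**Corollary 17** *Let $n,m\le e^d$. The bound $R_1(\varphi_1)\ge c\min\{1,\sqrt{d/m}\}$ still holds when the target has at most $Cn^2$ components, its centres lie in the ball of radius $C\sqrt d$ about zero, and the touchstones vanish outside that ball.*

**Proof:** Use the preceding block with $\tau=1$, for which $\lambda/\gamma$ is a universal constant. The right side of (2) is at least $\gamma/2$ for $M=\lceil Cn^2\rceil$ and $\rho=C\sqrt d$. By a volume comparison, $M$ sites at mutual distance at least $4\rho$ fit in a ball of radius $4\rho M^{1/d}\le C\sqrt d$.

The $z_b$ are standard Gaussian, so

$$\mathbb P\big(\max_b|z_b|>C_1\sqrt d\big)\le M\,2^{d/2}e^{-C_1^2d/4}.$$

Since $\gamma\ge ce^{-d/2}$, this is at most $\gamma/8$ for a large universal $C_1$. The error is at most two, so discarding these instances lowers the average error by at most $\gamma/4$. □

It remains to settle the dependence on $\Lambda$ in (1). It enters through the Rademacher bound $2\Lambda/\sqrt m$ of [13, Corollary 14]. Every kernel expansion of norm at most $B$ is bounded by $BC_\kappa$. For nonnegative expansions, a standard moment argument (compare [8]) therefore gives an improvement.

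**Lemma 18** *Let $\mathcal Q$ be a class of probability densities bounded by $BC_\kappa$. Suppose $|f_j|\le1$ and $BC_\kappa\|f_j\|_{L_1}\le\Lambda$ for all $j$. For independent uniform signs $\sigma_j$,*

$$\mathbb E_\sigma\sup_{q\in\mathcal Q}\frac2m\sum_{j=1}^m\sigma_j\,qf_j\le2e\sqrt{\frac{\max\{2,\ln\Lambda\}}m}.$$

**Proof:** Put $s=\max\{2,\ln\Lambda\}$ and $F=\sum_j\sigma_jf_j$. Jensen's inequality gives $qF\le(BC_\kappa\int|F|^s)^{1/s}$. Khintchine's inequality gives

$$\mathbb E|F(y)|^s\le s^{s/2}m^{s/2-1}\sum_j|f_j(y)|.$$

Hence $\mathbb E\sup_qqF\le\Lambda^{1/s}\sqrt{sm}\le e\sqrt{sm}$. □

No increasing function that is $o(\sqrt{\ln\Lambda})$ can replace $\Lambda$ in (1) in all dimensions. To see this, note that every Gaussian mixture has norm at most $B=C_\kappa=(2\pi)^{-d/4}$. The instances of Corollary 17 thus have $\Lambda\le C^d$. Take $m=d$ and $n=\lfloor e^d\rfloor$. A mixture that nearly minimises the training error has expected training error $O(n^{-1/2})$, by comparison with $p$. The improved bound would make its error tend to zero as $d\to\infty$, contradicting Corollary 17.

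## 6 Conclusions

For nonnegative mixtures of a log-concave kernel and arbitrary bounded touchstones, we have determined the minimax error in $n$, $m$ and $d$ up to universal constants. The logarithm in (1) can be removed, and the norm and volume factor can be replaced by $\sqrt d$. The rate $m^{-1/2}$ cannot be improved in the worst case, whatever the amount of data. For Gaussian kernels, a fixed narrower bandwidth changes its coefficient but not its exponent.

Some questions remain. Our lower bounds do not cover signed kernel expansions. Theorems 15 and 16 leave a logarithmic gap in the bandwidth, and the data term in Theorem 15 grows exponentially with $d\tau^4$. Finally, the estimator of Theorem 7 uses relative entropy projections onto the whole mixture class, and we do not know when these can be computed efficiently.
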